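# Testing for Remaining Cross-section Correlation under Factors of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese (2022) showed that estimated period-specific parameters make the CD statistic diverge in correctly specified panel models. This paper eliminates these parameters instead of estimating them. Given a fixed upper bound $r$ on the number of factors, we build a statistic from minors of order $r+1$ of sample covariance matrices. It is asymptotically standard normal for any relative growth of $N$ and $T$, uniformly over strong, weak and absent factors. The factors must not be concentrated on a few units or periods. The errors need bounded fourth moments, and may be heteroscedastic and serially correlated within independent blocks of periods. For Gaussian errors that are i.i.d. over time, a randomized modification has null rejection probability exactly $\alpha$ for all loadings, factors and unit variances, once $T$ exceeds a constant that does not depend on $N$. When the data have bounded second moments, it detects every alternative whose off-diagonal Frobenius distance from rank $r$, after deleting any $2r$ units, exceeds a constant multiple of $\sqrt{N/T}$. No test improves on this rate, even if the factors and loadings are known.

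## 1 Introduction

A panel model with time effects or latent factors is meant to leave errors that are independent across units. Applied work commonly checks this with the CD test of Pesaran (2004, 2015). Juodis and Reese (2022), henceforth JR, showed that the check fails. Estimating one or more parameters per period shifts the statistic by a term of order $\sqrt T$, an instance of the incidental parameters problem of Neyman and Scott (1948).

Two remedies are available. JR attach random signs to the units, which restores a normal limit but leaves only variance inflation as a source of power, unless a screening term is added. Pesaran and Xie (2023) estimate and subtract the bias. Their main theorem takes $N$ proportional to $T$ and the number of strong factors as known, and they leave semi-strong and superfluous factors to simulation and conjecture. Both remedies rest on a single linear combination of the covariances, in which positive and negative terms can cancel.

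This paper asks whether a test can be free of the incidental parameters altogether and still be as sensitive as a test based on the true errors. In terms of rates, the answer is yes. Only a fixed upper bound $r$ on the number of factors is needed. The results are as follows.

1. A determinantal statistic $CD_{\det}$ is asymptotically standard normal, with an error bound that involves neither $N/T$ nor the strength of the factors (Theorem 1). The errors must be independent across blocks of periods, with bounded fourth moments and covariance matrices bounded away from singularity. No few units or periods may dominate the factors.
2. Suppose the errors are i.i.d. over time, the factors have short memory and second moments are bounded. Then the test detects remaining correlation of any sign pattern at distance $\sqrt{N/T}$, up to a factor that may diverge arbitrarily slowly (Theorem 2 and Corollary 1). Distance is measured by (2) below, which disregards $2r$ units.
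3. If the errors are Gaussian and i.i.d. over time, and $T$ exceeds a constant, a randomized test has null rejection probability *exactly* $\alpha$ for all factors, loadings and variances. For bounded second moments it attains the rate $\sqrt{N/T}$ (Theorem 3), which is the best possible (Theorem 4).

We know of no earlier exactly similar, rate-optimal test for a model in which both factors and loadings are unknown. Exact tests exist when the factors are observed (Bodnar and Reiss, 2016) or the loadings are known (Spector et al., 2024).

That minors vanish under a factor model goes back to Spearman (1904); see Drton, Sturmfels and Sullivant (2007) and Drton, Massam and Olkin (2008). Weak factors are close to singular points of the model, where classical tests lose their usual limits (Drton, 2009). Leung and Drton (2018) and Sturma, Drton and Leung (2022) address this for i.i.d. data by bootstrapping the maximum of unbiased estimates of minors. We aggregate the minors in Frobenius norm and treat the factors as parameters. Without factors, our statistic is a block version of the U-statistics of Chen, Zhang and Zhong (2010) and Cai and Ma (2013). The latter proved optimality of the rate $\sqrt{N/T}$ for bounded $N/T$.

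Section 2 states the problem. Section 3 treats standard normal inference and Section 4 exact inference. Section 5 concludes, and the Appendix contains the proofs.

**Notation.** Throughout, $k=r+1$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{op}$, and $\preceq$ is the positive semidefinite order. $X_{IJ}$ is the submatrix with rows $I$ and columns $J$. We write $(n)_j=n(n-1)\cdots(n-j+1)$. The numbers $0<\delta<M<\infty$ are fixed, and $c$ is a positive constant that depends only on $(r,\delta,M)$ and may change from line to line.

## 2 The testing problem

We observe the $N\times T$ matrix $Y$ with entries

$$y_{it}=\lambda_i'f_t+\varepsilon_{it},\qquad\text{or}\qquad Y=C+E,\quad C=\Lambda F',\quad \operatorname{rk}(C)\le r. \tag{1}$$

The matrix $C$ is an unknown parameter. Random factors and loadings that are independent of the errors are covered by conditioning. We take $\Lambda$ and $F$ to have $\operatorname{rk}(C)$ columns and normalize $F'F/T=I$. Two-way fixed effects are a special case with $r=2$. The errors have mean zero, and the null hypothesis $H_0$ is that the rows of $E$ are independent.

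**Remark 1.** In the regression model of JR, $y_i=X_i\beta+F\lambda_i+\varepsilon_i$ and $X_i=F\Lambda_i+E_i$, with $(\varepsilon_i,E_i)$ independent over $i$. For any fixed $b$,
$$y_i-X_ib=F\{\lambda_i+\Lambda_i(\beta-b)\}+\{\varepsilon_i+E_i(\beta-b)\}$$
again satisfies (1) and $H_0$. The size results below therefore apply with any fixed $b$, provided their assumptions hold for the composite loadings and errors. Neither consistency of $b$ nor a rank condition is needed.

To describe alternatives, let the columns of $E$ have a common covariance matrix $\Sigma$. Put $\Omega=CC'/T+\Sigma$ and $\omega=\max_i\Omega_{ii}$. The correlation that $r$ factors cannot account for is measured by

$$\Delta^2=\min_{|\mathcal E|\le 2r}\ \inf_{\operatorname{rk}(X)\le r}\ \sum_{i\ne j;\ i,j\notin\mathcal E}(\Omega_{ij}-X_{ij})^2 , \tag{2}$$

where $\mathcal E$ is a set of deleted units. Under $H_0$, $\Delta=0$. Omitted random factors are part of $\Sigma$. For spatial and network alternatives the following bound is convenient.

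**Proposition 1.** *Let $\Sigma^\circ$ be $\Sigma$ with its diagonal set to zero. For every $C$ of rank at most $r$,*
$$\tfrac12\|\Sigma^\circ\|^2-8r\|\Sigma^\circ\|_{op}^2\le\Delta^2\le\|\Sigma^\circ\|^2 .$$

For example, if every unit has a bounded, positive number of neighbours, with covariances of magnitude $a$ and arbitrary signs, then $\Delta^2$ is of order $Na^2$ for large $N$.

### 2.1 Heuristic discussion

Let $r=1$ and $W_{ij}=\sum_ty_{it}y_{jt}$. Under $H_0$, $\mathrm E W_{ij}=\lambda_i\lambda_j\sum_tf_t^2$ for $i\neq j$, and sums that involve different units are independent. Hence
$$\mathrm E[W_{13}W_{24}-W_{14}W_{23}]=0$$
for every $T$ and all loadings, factors and variances.

It remains to aggregate these determinants. External random weights would cost power, as they do in JR. Squaring would bring back a bias that depends on the incidental parameters. We instead weight each determinant by the same determinant computed from other periods. The product has mean zero under $H_0$, and it estimates a square under the alternative.

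Two difficulties arise. First, the variance changes order as the factors pass from strong to weak, so a uniform normal limit needs matching upper and lower bounds in every regime. Second, with weak factors the signal is of high order in $\Delta$, so a power result needs the noise to shrink equally fast.

## 3 Standard normal inference

Split the sample into $L\ge2$ blocks of $\tau$ periods, so that $T=L\tau$. Let $Y_u$ and $C_u$ be the parts of $Y$ and $C$ in block $u$. Let $\mathcal D_j$ be the set of ordered pairs $(I,J)$ of disjoint sets of $j$ units. Define

$$V_u=\big(\det (Y_uY_u')_{IJ}\big)_{(I,J)\in\mathcal D_k},\qquad h_{uv}=V_u'V_v,\qquad CD_{\det}=\frac{\sum_{u<v}h_{uv}}{\big(\sum_{u<v}h_{uv}^2\big)^{1/2}},$$

with $0/0=0$. The test rejects when $CD_{\det}$ exceeds the $1-\alpha$ quantile of the standard normal distribution $\Phi$.

### 3.1 Null distribution

Let $\varepsilon_{iu}\in\mathbb R^\tau$ contain the errors of unit $i$ in block $u$.

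**Assumption 1 (Errors).** *The $\varepsilon_{iu}$ are independent over $i$ and $u$ and have mean zero. Their covariance matrices have eigenvalues in $[\delta,M]$, and $\mathrm E(a'\varepsilon_{iu})^4\le M\|a\|^4$ for all $a$.*

**Assumption 2 (Factors).** *For every $u$, $\ \delta\, CC'/L\preceq C_uC_u'\preceq M\,CC'/L$.*

Let $\ell_i$ be the $i$th diagonal entry of the projection onto the column space of $C$, and put $\ell=\sum_i\ell_i^2$.

**Theorem 1.** *There is an $\ell_0>0$, depending only on $(r,\delta,M)$, with the following property. If Assumptions 1 and 2 hold, $N\ge2k$, $\tau\ge2k-1$ and $\ell\le\ell_0$, then*
$$\sup_x\big|P(CD_{\det}\le x)-\Phi(x)\big|\le c\,\big(L^{-1}+N^{-2}\big)^{1/5}.$$

Neither Assumption 2 nor $\ell$ changes when $\Lambda$ is multiplied on the right by a nonsingular matrix. The conditions therefore place no restriction on the scale of any factor, and $C=0$ is allowed. Loadings drawn independently from a fixed law with four moments give $\ell=O_P(N^{-1})$. A single factor that affects only $n$ units, all to a similar degree, gives $\ell$ of order $n^{-1}$.

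**Remark 2.** Within blocks, variances and autocorrelations may differ over units and periods. If the errors are $m$-dependent, independence across blocks is obtained by discarding $m$ periods between them.

### 3.2 Power

**Assumption 3 (Errors under the alternative).** *The columns $\varepsilon_t$ of $E$ are i.i.d. with mean zero and covariance $\Sigma$, and $\operatorname{Var}(\varepsilon_t'X\varepsilon_t)\le M\operatorname{tr}(X\Sigma X'\Sigma)$ for every matrix $X$.*

This holds for Gaussian errors with $M=2$. More generally, it holds for any linear transformation of independent standardized variables with bounded fourth moments. Let $\Xi_t=f_tf_t'-I$ and

$$\eta=\max_u\ \tau^{-2}\Big(\tau+\Big\|\sum_{t\in u}\Xi_t\Big\|^2+\sum_{t\in u}\|\Xi_t\|^2\Big),\qquad \rho=\eta\Big(1+\frac{\omega^2N}{\Delta^2}\Big). \tag{3}$$

**Theorem 2.** *If Assumption 3 holds, $\tau\ge k$ and $\Delta>0$, then $P(CD_{\det}\ge L/6)\ge1-c\rho$.*

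**Corollary 1.** *Let the factors, before normalization, be a fixed stationary process that is independent of the errors. Suppose that $\mathrm Ef_tf_t'$ is nonsingular and that the entries of $f_tf_t'$ have finite variances and absolutely summable autocovariances. Let the loadings be nonrandom, varying freely with $N$ and $T$. Let $N,L\to\infty$ and $L^2/T\to0$.*

*(a) Under Assumption 1 and $\ell\to0$, $CD_{\det}\to_dN(0,1)$.*

*(b) Under Assumption 3, the power tends to one if $T\Delta^2/(\omega^2NL^2)\to\infty$ in probability.*

## 4 Exact inference at the optimal rate

The variable $h_{uv}$ has mean zero under $H_0$, but it is unbounded. An exact test requires a bounded variable with mean zero. Applying a differential operator that annihilates all null densities is a classical way to find one (Wijsman, 1958; Linnik, 1968). Here the operator must be free of the $N$ unknown variances, and the bounds must not depend on the dimension.

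We use Pfaffians of infinitesimal rotations, which are known from integral geometry (Kakehi, 1999). The normalization by all derivatives of a polynomial is modelled on the weight function of Hörmander (1983).

### 4.1 Construction

Let $\tau\ge4k$ and $K\ge1$. For a smooth function $g$ of a $\tau\times\tau$ matrix $G$, write $\partial_{st}=\partial/\partial G_{st}$ and
$$|g|_j^2=\tau^{-j}\sum_{s_1,t_1,\dots,s_j,t_j}\|\partial_{s_1t_1}\cdots\partial_{s_jt_j}g\|^2 .$$
For a set $\mathcal U\subset\{1,\dots,\tau\}$ of even size, let $\mathrm{Pf}_{\mathcal U}$ be the Pfaffian of the matrix of operators $(\partial_{st}-\partial_{ts})_{s,t\in\mathcal U}$, with $\mathrm{Pf}_\emptyset=1$.

Given a $\tau\times\tau$ matrix $H$, let $p_H(G)$ be the sum of the principal $k\times k$ minors of $HG$. If $\operatorname{rk}(H)\ge k$, this is a nonzero homogeneous polynomial of degree $k$, and we define

$$\nu_H=\sum_{j=1}^k|p_H|_j^2>0,\qquad \psi_H=\frac{p_H}{p_H^2+K^2\nu_H}.$$

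If $\operatorname{rk}(H)<k$, put $\nu_H=\psi_H=0$. Finally, let

$$q(H)=\sum_{j=0}^k\frac{(-1)^j}{j!\,(\tau-k)_j}\sum_{|\mathcal U|=2j}(\mathrm{Pf}_{\mathcal U}\,p_H)(I)\,(\mathrm{Pf}_{\mathcal U}\,\psi_H)(I). \tag{4}$$

The term $j=0$ lies in $[0,1]$ and is close to one when the signal dominates the noise. The other terms are small corrections that make the null mean exactly zero.

Choose an integer $R$ so large that $\kappa=(1-\alpha)^{-1/R}-1\le1$, and set $K=4\cdot40^k/\kappa$. The test has three steps.

1. Multiply $Y$ on the right by an independent, uniformly distributed orthogonal $T\times T$ matrix. From the result, form $R$ disjoint pairs of blocks of $\tau=\lfloor T/(2R)\rfloor$ columns.
2. For each pair $(Y_1,Y_2)$ separately, assign the units to groups $A$ and $B$ by fair coin tosses. Let $H=Y_{B2}'Y_{B1}Y_{A1}'Y_{A2}$, where $Y_{A1}$ contains the rows $A$ of $Y_1$, and so on. This gives $H_1,\dots,H_R$.
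3. Reject with probability
$$\varphi=1-(1-\alpha)\prod_{m=1}^R\Big(1-\frac{q(H_m)}{1+\kappa}\Big).$$

### 4.2 Size, power and optimality

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$. There are $R$ and $c_0$, depending only on $(r,\alpha,\beta)$, such that $0\le\varphi\le1$ and the following holds for all $N\ge2k$ and $T\ge c_0$. Let the columns of $E$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $C$ be any matrix of rank at most $r$.*

*(a) If $\Sigma$ is diagonal, then $\mathrm E\varphi=\alpha$.*

*(b) If $\Delta^2\ge c_0\,\omega^2N/T$, then $\mathrm E\varphi\ge1-\beta$.*

No condition on the factors or loadings appears, and $N$ may be arbitrarily large relative to $T$. By conditioning on the factors, part (a) also gives an exactly similar goodness-of-fit test for the classical Gaussian factor analysis model, including its singular points.

**Theorem 4.** *Let $\alpha+\beta<1$. There is a $c_1>0$, depending only on $(\alpha,\beta)$, such that the following holds for Gaussian errors, all $N\ge32r+4$, all $T$ and every $C$ of rank at most $r$. Any test that rejects with probability at most $\alpha$ at $(C,\Sigma=I)$ has power below $1-\beta$ at some $(C,\Sigma)$, where $\Sigma$ has unit diagonal and $\Delta^2\ge c_1N/T$.*

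The test in Theorem 4 may depend on $C$. For bounded $\omega$, the optimal separation rate is therefore $\sqrt{N/T}$ whether the incidental parameters are known or unknown. Requiring exact similarity does not change it.

## 5 Conclusion

The divergence found by JR is a cost of estimating the period-specific parameters, and the testing problem itself does not impose it. Determinants remove these parameters exactly. They yield standard normal inference for factors of any strength and, with Gaussian errors, exact inference at the optimal rate.

The results have limits. The power theorems assume errors that are i.i.d. over time, and optimality concerns rates and not constants. The exact test is randomized and its constants are large, so $CD_{\det}$ is the natural candidate for applications. We report no simulations.

## Appendix

### A.1 Notation

For vectors $x_i$ and a set $I$, $x_I$ is the exterior product of the $x_i$, $i\in I$, in increasing order. Thus $\langle x_I,x_J\rangle=\det(x_i'x_j)_{i\in I,j\in J}$. Exterior multiplication by a vector $g$ has operator norm at most $\|g\|$. The matrix $\wedge^jX$ of $j\times j$ minors is multiplicative in $X$ and monotone on positive semidefinite matrices. A function of several vectors is *multi-affine* if it is affine in each of them.

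### A.2 Proof of Proposition 1

The upper bound follows from $X=CC'/T$. For the lower bound, averaging over random splits shows that some split $(A,B)$ of the units has $\|\Sigma_{AB}\|^2\ge\|\Sigma^\circ\|^2/4$.

Take any $\mathcal E$ and $X$ in (2), and set the rows and columns $\mathcal E$ of $(\Omega-X)_{AB}$ to zero. The result differs from $\Sigma_{AB}$ by a matrix of rank at most $4r$. By the Eckart–Young theorem, its squared norm is at least $\|\Sigma_{AB}\|^2-4r\|\Sigma^\circ\|_{op}^2$. Add the same bound for the block $(B,A)$. ∎

### A.3 Proof of Theorem 1

Each entry of $V_u$ is linear in each of $2k$ independent rows of $Y_u$. Its mean is therefore $\det(C_uC_u')_{IJ}$, which is zero because $\operatorname{rk}(C_u)<k$. So the $V_u$ are independent with mean zero.

Let $\Psi_u=\operatorname{Cov}(V_u)$ and $\Psi_{>u}=\sum_{v>u}\Psi_v$. With $\gamma$ from Lemma 1,
$$\sigma^2:=\sum_{u<v}\mathrm Eh_{uv}^2=\sum_{u<v}\operatorname{tr}(\Psi_u\Psi_v)\ge L^2\gamma^2/c .$$

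The variables $d_v=\sum_{u<v}h_{uv}$ are martingale differences. Let $Q$ be the sum of their conditional variances. The theorem of Heyde and Brown (1970) states that
$$\sup_x\Big|P\Big(\sum_vd_v\le\sigma x\Big)-\Phi(x)\Big|\le c\Big[\sigma^{-4}\Big(\sum_v\mathrm Ed_v^4+\operatorname{Var}Q\Big)\Big]^{1/5}. \tag{5}$$
Lemmas 1 and 2 give $\sum_v\mathrm Ed_v^4\le cL^3\gamma^4$. Next,
$$Q=\sum_uV_u'\Psi_{>u}V_u+2\sum_{u<v}V_u'\Psi_{>v}V_v .$$

The terms of the first sum are independent. Diagonalizing $\Psi_{>u}$ and using Minkowski's inequality with Lemma 2 gives
$$\mathrm E(V_u'\Psi_{>u}V_u)^2\le c\{\operatorname{tr}(\Psi_u\Psi_{>u})\}^2\le cL^2\gamma^4.$$
The terms of the second sum are uncorrelated, with variances
$$\operatorname{tr}(\Psi_u\Psi_{>v}\Psi_v\Psi_{>v})\le\|\Psi_u\|\,\|\Psi_v\|\,\|\Psi_{>v}\|_{op}^2\le cL^2\gamma^4/N^2 .$$
Hence (5) is at most $c(L^{-1}+N^{-2})^{1/5}$.

Finally, the $h_{uv}$ for disjoint pairs of blocks are independent, and $\mathrm Eh_{uv}^4\le c\gamma^4$. Thus $\operatorname{Var}(\sigma^{-2}\sum_{u<v} h_{uv}^2)\le c/L$. This ratio is within $L^{-1/3}$ of one except with probability $cL^{-1/3}$. Replacing $\sigma$ by the denominator of $CD_{\det}$ therefore adds at most $cL^{-1/3}$ to the bound. ∎

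### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The statistic is scale invariant, so let $\omega=1$. We may assume $\rho\le1$. Take $\mu$ and $\bar B$ from Lemma 4, and put $\tilde V_u=V_u-\mu$. For any coordinate projection $\Pi$ and $u\ne v$,
$$V_u'\Pi V_v-\|\Pi\mu\|^2=\mu'\Pi\tilde V_u+\mu'\Pi\tilde V_v+\tilde V_u'\Pi\tilde V_v .$$
The vectors $\tilde V_u$ and $\tilde V_v$ are independent, with second moment matrices $\preceq\bar B$. Therefore
$$\mathrm E\big(V_u'\Pi V_v-\|\Pi\mu\|^2\big)^2\le3\big(2\|\mu\|^2\|\bar B\|+\|\bar B\|^2\big)\le c\rho\|\mu\|^4. \tag{6}$$

Take $\Pi=I$. By Markov's inequality, the average of $(h_{uv}/\|\mu\|^2-1)^2$ over the $n=L(L-1)/2$ pairs is at most $1/4$, except with probability $c\rho$. On this event the numerator of $CD_{\det}$ is at least $n\|\mu\|^2/2$ and the denominator is at most $3\sqrt n\|\mu\|^2/2$. Hence $CD_{\det}\ge\sqrt n/3\ge L/6$. ∎

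**Proof of Corollary 1.** Before normalization, the sum of $f_tf_t'-F'F/T$ over a block has second moment $O(\tau)$, and $F'F/T$ has a nonsingular limit. Bounding the maximum in (3) by a sum gives $\eta=O_P(L/\tau)=O_P(L^2/T)$. When $\eta\le1/4$, Assumption 2 holds with constants $1/2$ and $3/2$. Apply Theorems 1 and 2 conditionally on the factors. ∎

### A.5 Proof of Theorem 3

Take $c_0\ge8kR$, so that $\tau\ge4k$. By Lemma 5, $-\kappa\le q\le1+\kappa$. Each factor in the product that defines $\varphi$ then lies in $[0,1+\kappa]$, so $0\le\varphi\le1$.

Condition on the rotation in step 1. It changes $F$ but leaves $\Omega$ and the law of $E$ unchanged. The variables $q(H_m)$ are conditionally independent.

**(a)** Condition also on $A$, $Y_1$ and $Y_{B2}$. The density of $Z=Y_{A2}$ is proportional to
$$\exp\{-\tfrac12\operatorname{tr}(Z'\Sigma_{AA}^{-1}Z)\}\,\exp\{\operatorname{tr}(C_{A2}'\Sigma_{AA}^{-1}Z)\}.$$
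For orthogonal $O$, the substitution $Z\to ZO$ preserves Lebesgue measure and the first factor. It turns $H$ into $HO$ and the second factor into $\exp\operatorname{tr}(XO)$, where $X=C_{A2}'\Sigma_{AA}^{-1}Z$ has rank at most $r$. Averaging over $O$ and applying Lemma 6 gives $\mathrm Eq(H)=0$. Hence $\mathrm E\varphi=\alpha$.

**(b)** The test is scale invariant, so let $\omega=1$. Put $p_0=4^{-k}/2$. Choose $R$ such that $\kappa\le p_0/4$ and $(1-p_0/8)^R\le\beta/2$. This fixes $K$. Let $\rho$ be as in (3), computed from the $2R$ rotated blocks, and suppose first that $\rho\le1$.

Let $\Pi$ project on the coordinates $(I,J)$ with $I\subset A$ and $J\subset B$. The ratio $\|\Pi\mu\|^2/\|\mu\|^2$ lies in $[0,1]$ and has mean $2p_0$. So it is at least $p_0$ with probability at least $p_0$. Fix such a split.

By the Cauchy–Binet formula, $p_H$ is the function $g_z$ of Lemma 4 for the second block, with $z=\Pi V_1$. In particular, $p_H(I)=V_1'\Pi V_2$. Since $z$ is independent of the second block, Lemma 4 gives
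$$\mathrm E\nu_H(I)\le\operatorname{tr}(\bar B\,\mathrm Ezz')\le2\|\bar B\|\big(\|\mu\|^2+\|\bar B\|\big)\le c\rho\|\mu\|^4 .$$
At $G=I$,
$$1-p_H\psi_H\le\mathbf 1\big(p_H<\|\Pi\mu\|^2/2\big)+4K^2\nu_H/\|\Pi\mu\|^4 .$$
By (6), the right-hand side has mean at most $cK^2\rho$. This is at most $1/2$ when $\rho\le\rho_0$, for some $\rho_0\in(0,1]$ depending only on $(r,\alpha,\beta)$.

For all other splits, $p_H\psi_H\ge0$. Lemma 5 therefore gives $\mathrm Eq(H_m)\ge p_0/2-\kappa\ge p_0/4$. So whenever $\rho\le\rho_0$, the conditional mean of $1-\varphi$ is at most $(1-p_0/8)^R\le\beta/2$.

It remains to bound $\rho$. After the rotation, each column of $F/\sqrt T$ is uniform on the unit sphere, so $\mathrm E\|\Xi_t\|^2\le\mathrm E\|f_t\|^4\le3r^2$. The $\Xi_t$ are exchangeable and sum to zero, so $\mathrm E\operatorname{tr}(\Xi_s\Xi_t)\le0$ for $s\ne t$. Hence
$$\mathrm E\eta\le2R(1+6r^2)/\tau,\qquad \mathrm E\rho\le cR^2T^{-1}(1+T/c_0)\le cR^2/c_0 .$$
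For $c_0$ large enough, $P(\rho>\rho_0)\le\beta/2$. ∎

### A.6 Proof of Theorem 4

We use a second moment calculation over the cycles of a random matching, a device familiar from work such as Wu, Xu and Yu (2023).

Let $n=\lfloor N/2\rfloor$ and let $\Pi$ be the adjacency matrix of a uniform perfect matching of the first $2n$ units. Put $\Sigma=I+a\Pi$, where $a^2=b/T$ and $0<b\le1/4$. Proposition 1 gives $\Delta^2\ge(n-8r)a^2\ge bN/(6T)$.

Let $\chi^2$ be the chi-square divergence of the resulting mixture from the null, and let $\tilde\Pi$ be an independent copy of $\Pi$. A Gaussian integral gives
$$1+\chi^2=\mathrm E\det(I-a^2\Pi\tilde\Pi)^{-T/2}.$$
The union of the two matchings consists of alternating cycles. A cycle with $l$ edges from each matching produces two cycles of length $l$ in $\Pi\tilde\Pi$. Therefore
$$1+\chi^2=\mathrm E\prod_{\text{cycles}}(1+x_l),\qquad x_l=(1-a^{2l})^{-T}-1\le2Ta^{2l}.$$

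Given $\Pi$, there are at most $2^m(n)_m$ ordered lists of disjoint candidate cycles with prescribed sizes summing to $m$. Each list is present with probability $\prod_{i=0}^{m-1}(2n-2i-1)^{-1}\le1/(n)_m$. Expanding the product over cycles yields
$$1+\chi^2\le\exp\Big(\sum_l2^lx_l\Big)\le e^{8b}.$$
The average power is thus at most $\alpha+\frac12(e^{8b}-1)^{1/2}$, which is below $1-\beta$ for small $b$. ∎

### A.7 Auxiliary lemmas for Theorem 1

**Lemma 1.** *Under the conditions of Theorem 1, with $\ell_0$ small enough, there is a $\gamma>0$ such that for all $u$ and $v$,*
$$\|\Psi_u\|\le c\gamma,\qquad\|\Psi_u\|_{op}\le c\gamma/N,\qquad\operatorname{tr}(\Psi_u\Psi_v)\ge\gamma^2/c .$$

*Proof.* Let $\theta_1\ge\dots\ge\theta_{r_0}>0$ be the nonzero eigenvalues of $CC'/L$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Put $\theta_P=\prod_{a\in P}\theta_a$ and $\Theta_j=\theta_1\cdots\theta_j$, with $\Theta_0=1$. Define
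$$\gamma=\max_{0\le j\le r_0}\Theta_j^2(N\tau)^{k-j}.$$

Fix a block, and let $m_i$ and $\varepsilon_i$ be the rows of its common component and of its errors. By Assumption 2, $m_i=\sum_aU_{ia}\theta_a^{1/2}g_a$ with $\|g_a\|^2\le M$. Hence
$$m_I=\sum_{|P|=|I|}\det(U_{IP})\,\theta_P^{1/2}g_P. \tag{7}$$

*Upper bounds.* Expand $V_u(I,J)=\langle(m+\varepsilon)_I,(m+\varepsilon)_J\rangle$ using (7). This gives
$$V_u=\sum_{P,Q\subset\{1,\dots,r_0\}}(\theta_P\theta_Q)^{1/2}\,\mathcal R_{PQ}\,\xi_{PQ},\qquad\xi_{PQ}(I_1,J_1)=\langle g_P\wedge\varepsilon_{I_1},\,g_Q\wedge\varepsilon_{J_1}\rangle .$$
Here $I_1$ and $J_1$ are disjoint, of sizes $d=k-|P|\ge1$ and $e=k-|Q|\ge1$. The map $\mathcal R_{PQ}$ takes exterior products with the columns $P$ of $U$ in the first index and with the columns $Q$ in the second, and then restricts to $\mathcal D_k$. It is a contraction.

The covariance matrix of $g_P\wedge\varepsilon_{I_1}$ has operator norm at most $c$ and rank at most $\tau^d$. By independence, each entry of $\xi_{PQ}$ has variance at most $c\tau^{\min(d,e)}$. Two entries are uncorrelated unless they have the same set $I_1\cup J_1$.

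The covariance matrix of the term $(P,Q)$ therefore has operator norm at most
$$c\,\theta_P\theta_Q\,\tau^{(d+e)/2}\le c\gamma N^{-(d+e)/2}.$$
Its rank is at most $N^{d+e}$, so its Frobenius norm is at most $c\gamma$. There are at most $4^r$ terms and $d+e\ge2$. This proves both upper bounds.

*Lower bound.* Since $V_u$ is multi-affine in the $\varepsilon_i$, its covariance matrix has the form
$$\sum_{\mathcal I}A_{\mathcal I}\Big(\bigotimes_{i\in\mathcal I}\operatorname{Cov}\varepsilon_i\Big)A_{\mathcal I}',$$
where $\mathcal I$ ranges over nonempty sets of units and the $A_{\mathcal I}$ are nonrandom. It depends on the errors only through the matrices $\operatorname{Cov}\varepsilon_i$, and it is monotone in them.

We may therefore replace the errors by Gaussian vectors whose covariance is $\delta$ times the projection onto a $(\tau-r)$-dimensional space orthogonal to all $m_i$. Then $Y_uY_u'=C_uC_u'+W$, where $W$ is Wishart with $\tau-r\ge k$ degrees of freedom and scale $\delta I$.

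Let $j$ attain the maximum in $\gamma$, and put $d=k-j$. The part of $V_u$ of degree $d$ in $W$ is
$$X_u(I,J)=\sum_{\substack{I_0\subset I,\ J_0\subset J\\|I_0|=|J_0|=j}}\pm\det(C_uC_u')_{I_0J_0}\,\det W_{I\setminus I_0,\,J\setminus J_0}.$$
It is uncorrelated with the other parts, so $\Psi_u\succeq\operatorname{Cov}(X_u)$.

Use the same $W$ for blocks $u$ and $v$. Write $X_u=A_u\zeta$, where $\zeta$ is an $L^2$-orthonormal basis of the span of the minors of $W$ indexed by $\mathcal D_d$. It has at most $N^{2d}$ elements, so
$$\operatorname{tr}(\Psi_u\Psi_v)\ge\|A_u'A_v\|^2\ge N^{-2d}(\operatorname{tr}A_u'A_v)^2=N^{-2d}(\mathrm EX_u'X_v)^2. \tag{8}$$
For fixed $(I,J)$, the minors of $W$ in $X_u(I,J)$ are uncorrelated, each with variance $\delta^{2d}d!^2\binom{\tau-r}{d}$. Counting the extensions of $(I_0,J_0)$ to $(I,J)$ gives
$$\mathrm EX_u'X_v=\binom{N-2j}{d}\binom{N-2j-d}{d}\,\delta^{2d}d!^2\binom{\tau-r}{d}\sum_{(I,J)\in\mathcal D_j}\det(C_uC_u')_{IJ}\det(C_vC_v')_{IJ}.$$
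The factor in front of the sum is at least $N^{2d}\tau^d/c$.

Extended over all pairs of $j$-sets, the sum equals $\operatorname{tr}\{\wedge^j(C_uC_u')\wedge^j(C_vC_v')\}$. By Assumption 2 this is at least $\delta^{2j}\Theta_j^2$.

To remove the overlapping pairs, note that $\sum_{I\ni i}\det(U_{IP})^2=\sum_{a\in P}U_{ia}^2\le\ell_i$. By (7), $\sum_{I\ni i}\|m_I\|^2\le c\Theta_j\ell_i$. Hence
$$\sum_{I\cap J\ne\emptyset}\{\det(C_uC_u')_{IJ}\}^2\le\sum_i\Big(\sum_{I\ni i}\|m_I\|^2\Big)^2\le c\,\Theta_j^2\,\ell .$$
By the Cauchy–Schwarz inequality, the sum over $\mathcal D_j$ is at least $\delta^{2j}\Theta_j^2/2$ when $\ell_0$ is small. Now (8) gives $\operatorname{tr}(\Psi_u\Psi_v)\ge(N\tau)^{2d}\Theta_j^4/c=\gamma^2/c$. ∎

The next lemma is a standard hypercontractive inequality; compare Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 2.** *Under Assumption 1, every multi-affine polynomial $g$ of degree at most $4k$ in the $\varepsilon_{iu}$ satisfies $\mathrm Eg^4\le c(\mathrm Eg^2)^2$.*

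*Proof.* Standardize the vectors to have identity covariance. A linear form $Z$ in one of them has mean zero and kurtosis at most $M/\delta^2$. Expanding the fourth power shows that $\mathrm E(a+Z)^4\le(a^2+b\,\mathrm EZ^2)^2$ for all real $a$, where $b\ge1$ depends only on $M/\delta^2$.

Write $g=g_0+\sum_tg_te_t$, where $e$ is one of the vectors and the $g_t$ depend only on the others. Conditioning and Minkowski's inequality give
$$\|g\|_{L^4}^2\le\|g_0\|_{L^4}^2+b\sum_t\|g_t\|_{L^4}^2.$$
By induction, $\|g\|_{L^4}^2$ is at most $b^{4k}$ times the sum of the squared coefficients of $g$. That sum equals $\mathrm Eg^2$. ∎

### A.8 Auxiliary lemmas for Theorems 2 and 3

In Lemmas 3 and 4, $\omega=1$ and $\Delta>0$. Let $S_j=\sum_{\mathcal D_j}(\det\Omega_{IJ})^2$, with $S_0=1$.

Let $D$ be the symmetric $k$-linear map on $N\times N$ matrices with $D(X,\dots,X)=(\det X_{IJ})_{\mathcal D_k}$. It vanishes if two arguments are rank-one matrices with the same left vector or the same right vector. For independent $N(0,\Omega)$ vectors $g_l$ and $\tilde g_l$, let $B_a$ be the second moment matrix of
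$$D(g_1\tilde g_1',\dots,g_a\tilde g_a',\Omega,\dots,\Omega),\qquad0\le a\le k. \tag{9}$$

**Lemma 3.** *(a) $(j+1)^2S_{j+1}\ge\Delta^2S_j$ for $0\le j\le r$. In particular, $S_k>0$.*

*(b) $\|B_a\|\le c\,S_k(1+N/\Delta^2)^a$.*

Part (a) adapts the volume sampling argument of Deshpande et al. (2006) and Zamarashkin and Osinsky (2018) to off-diagonal minors. Part (b) shows that the noise shrinks together with the signal.

*Proof.* (a) Let $(I,J)\in\mathcal D_j$ with $\det\Omega_{IJ}\ne0$, and put $X=\Omega_{\cdot J}\Omega_{IJ}^{-1}\Omega_{I\cdot}$, which has rank $j$. For distinct $a,b\notin I\cup J$, the Schur complement formula gives
$$\det\Omega_{I\cup\{a\},J\cup\{b\}}=\pm\det\Omega_{IJ}\,(\Omega-X)_{ab}.$$
Since $|I\cup J|\le2r$, the squares of these minors sum to at least $\Delta^2(\det\Omega_{IJ})^2$. Now sum over all $(I,J)\in\mathcal D_j$. Each element of $\mathcal D_{j+1}$ appears $(j+1)^2$ times.

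(b) Let $g$ and $\tilde g$ be the $N\times a$ matrices with columns $g_l$ and $\tilde g_l$. In this proof, subscripts on them select rows. Expansion by columns shows that the entry $(I,J)$ of (9) is a constant times
$$\sum_{J_0\subset J,\,|J_0|=a}\pm\det[g_I,\Omega_{I,J\setminus J_0}]\,\det\tilde g_{J_0}.$$
Expand the entry $(\tilde I,\tilde J)$ by rows instead. Since $\mathrm E\{\det[g_I,X]\det g_{I_0}\}=a!\det[\Omega_{II_0},X]$, the corresponding entry of $B_a$ is a constant times
$$\sum_{\substack{J_0\subset J,\ I_0\subset\tilde I\\|I_0|=|J_0|=a}}\pm\det[\Omega_{II_0},\Omega_{I,J\setminus J_0}]\;\det[\Omega_{\tilde JJ_0},\Omega_{\tilde J,\tilde I\setminus I_0}].$$

Each nonzero factor is a $k\times k$ minor of $\Omega$ whose row and column sets share at most $a$ elements. A given pair of such minors occurs in at most $\binom ka^2$ terms of the whole matrix. Hence
$$\|B_a\|\le c\sum_{m=0}^a\ \sum_{\substack{|I|=|J|=k\\|I\cap J|=m}}(\det\Omega_{IJ})^2 .$$

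Expand $\det\Omega_{IJ}$ along the $m$ rows $I\cap J$. Each term is a minor of order $m$, bounded by $m!$, times a minor indexed by $\mathcal D_{k-m}$. Each of the latter arises from at most $cN^m$ pairs $(I,J)$. So the inner sum is at most $cN^mS_{k-m}$, which by (a) is at most $c(N/\Delta^2)^mS_k$. ∎

**Lemma 4.** *Let Assumption 3 hold, $\tau\ge k$ and $\rho\le1$. Put*
$$\mu=(\tau)_k(\det\Omega_{IJ})_{\mathcal D_k},\qquad g_z(G)=\sum_{\mathcal D_k}z_{IJ}\det(Y_uGY_u')_{IJ}.$$
*There is a positive semidefinite $\bar B$ with $\|\bar B\|\le c\rho\|\mu\|^2$ such that, for every block $u$ and every nonrandom $z$,*
$$\mathrm E\{z'(V_u-\mu)\}^2\le z'\bar Bz,\qquad\mathrm E\sum_{j=1}^k|g_z|_j^2(I)\le z'\bar Bz .$$

*Proof.* Take $\bar B=c\,\tau^{2k}\sum_{a=0}^k\eta^{\max(a,1)}B_a$. The bound on its norm follows from Lemma 3, because $\|\mu\|^2\ge\tau^{2k}S_k/c$. Note that $\tau^{-1}\le\eta\le1$.

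Say that a random element $X$ of $(\mathbb R^{N\times N})^{\otimes a}$ has *size* $b$ if
$$\mathrm E\langle A,X\rangle^2\le b\;\mathrm E\langle A,g_1\tilde g_1'\otimes\dots\otimes g_a\tilde g_a'\rangle^2\quad\text{for all }A .$$
In that case $\mathrm E\{z'D(X,\Omega,\dots,\Omega)\}^2\le b\,z'B_az$. Sizes multiply for tensor products of independent elements, and they add for sums of orthogonal ones.

Let $y_t$ be column $t$ of $Y$ and put $b_t=1+\|f_t\|^2$. Write
$$y_ty_t'=\Omega+\Lambda\Xi_t\Lambda'+Z_t ,$$
so that the $Z_t$ are independent with mean zero. From $\Lambda\Lambda'\preceq\Omega$, $\Sigma\preceq\Omega$ and Assumption 3 we obtain the following sizes:

- $Z_t$ has size $cb_t$, and $y_ty_t'-\Omega$ has size $cb_t^2$.
- For $s\neq t$, $y_sy_t'$ has size $b_sb_t$.
- For a nonrandom tensor $\Upsilon$, $(\Lambda\otimes\Lambda)^{\otimes a}\Upsilon$ has size $\|\Upsilon\|^2$.

By (3), the sums over a block satisfy $\sum b_t\le c\tau$ and $\sum b_t^2\le c\tau^2$.

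Let $\mathcal T$ be the block with at most $2k$ periods removed, and let $n\le k$. We claim that, up to the order of the tensor factors,
$$\sum_{\text{distinct }t_1,\dots,t_n\in\mathcal T}\ \bigotimes_{l=1}^ny_{t_l}y_{t_l}'=(|\mathcal T|)_n\,\Omega^{\otimes n}+\sum X\otimes\Omega^{\otimes(n-a)}, \tag{10}$$
where the last sum has at most $3^n$ terms, each with $a\ge1$ and with $X$ of size $c\tau^{2n}\eta^a$.

To see this, consider a term with $a_1$ factors $\Lambda\Xi_t\Lambda'$ and $a_2$ factors $Z_t$, where $a=a_1+a_2$. Fix the indices of the $Z_t$, and let $\Upsilon$ be the sum of $\Xi_{s_1}\otimes\dots\otimes\Xi_{s_{a_1}}$ over distinct remaining indices. By inclusion–exclusion, $\Upsilon$ is a bounded linear combination of tensor products of sums $\sum_s\Xi_s^{\otimes m}$. By (3), each such sum has norm at most $c(\eta\tau^2)^{m/2}$. Thus $\|\Upsilon\|^2\le c(\eta\tau^2)^{a_1}$.

Summands with different sets of $Z$-indices are orthogonal, and the $\Omega$-indices contribute a multiplier of at most $\tau^{n-a}$. The size is therefore at most
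$$c\,\tau^{2(n-a)}(\eta\tau^2)^{a_1}\tau^{a_2}\le c\,\tau^{2n}\eta^a,$$
which proves the claim.

Let $W=\sum_{t\in u}y_ty_t'$. Repeated periods contribute nothing to $V_u=D(W,\dots,W)$. So (10) with $n=k$ gives the first inequality.

For the second inequality,
$$\partial_{s_1t_1}\cdots\partial_{s_jt_j}g_z(I)=(k)_j\;z'D(y_{s_1}y_{t_1}',\dots,y_{s_j}y_{t_j}',W,\dots,W).$$
This is alternating in the $s_l$ and in the $t_l$. We may therefore assume that both lists have distinct entries, and reorder them so that a period in both lists occupies the same position. Only distinct periods outside both lists contribute to the last $k-j$ arguments. So (10) applies to these with $n=k-j$, and they are independent of the first $j$ arguments, which are also independent of each other.

Split each matched argument $y_sy_s'$ into $\Omega$ and $y_sy_s'-\Omega$. Consider a resulting term with $a'\le j$ factors other than $\Omega$ among the first $j$ arguments, and $a\ge0$ among the rest. Summed over its indices, each of the first $j$ arguments contributes a factor of at most $c\tau^2$. The contribution to $\mathrm E|g_z|_j^2(I)$ is thus at most
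$$c\,\tau^{-j}\,\tau^{2j}\,\tau^{2(k-j)}\eta^a\,z'B_{a+a'}z\le c\,\tau^{2k}\eta^{a+j}\,z'B_{a+a'}z .$$
Since $a+j\ge\max(a+a',1)$, the second inequality follows. ∎

**Lemma 5.** *For every $H$, $\ |q(H)-p_H(I)\psi_H(I)|\le4\cdot40^k/K$.*

*Proof.* Assume $\operatorname{rk}(H)\ge k$ and drop the subscript $H$. The function $w=p^2+K^2\nu$ is the squared norm of
$$\mathbf w=(p,\ K\tau^{-1/2}\nabla p,\ \dots,\ K\tau^{-k/2}\nabla^kp).$$
Since $p$ has degree $k$ and $K\ge1$, we have $|\mathbf w|_l^2\le w$ for all $l\ge0$. Leibniz's rule gives $|w|_l\le2^lw$.

The seminorm $[g]=\sum_{l\ge0}|g|_l(I)/(5^ll!)$ is submultiplicative. With $w_0=w(I)$,
$$[w-w_0]\le(e^{2/5}-1)w_0\le w_0/2 .$$
A geometric series gives $[1/w]\le2/w_0$. Also $[p]\le e^{1/5}w_0^{1/2}$, so $[\psi]\le3w_0^{-1/2}$. Thus, at $G=I$ and for $j\ge1$,
$$|\psi|_j\le3\cdot5^jj!\,w_0^{-1/2},\qquad|p|_j\le w_0^{1/2}/K .$$

For $|\mathcal U|=2j$, the operator $j!\,\mathrm{Pf}_{\mathcal U}$ is the signed sum of $\partial_{s_1t_1}\cdots\partial_{s_jt_j}$ over the $(2j)!$ orderings of $\mathcal U$. By the Cauchy–Schwarz inequality,
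$$\sum_{|\mathcal U|=2j}(\mathrm{Pf}_{\mathcal U}\,g)^2\le\binom{2j}{j}\tau^j|g|_j^2\le(4\tau)^j|g|_j^2 .$$
Since $(\tau-k)_j\ge(\tau/2)^j$, term $j$ of (4) is at most $3\cdot40^j/K$ in absolute value. Sum over $1\le j\le k$. ∎

**Lemma 6.** *For every $H$ and every $X$ of rank at most $r$,*
$$\int q(HO)\exp\{\operatorname{tr}(XO)\}\,dO=0,$$
*where $dO$ is Haar measure on the orthogonal $\tau\times\tau$ matrices.*

*Proof.* Assume $\operatorname{rk}(H)\ge k$. Let $e_s$ be the unit vectors of $\mathbb R^\tau$ and put $A_{st}=e_se_t'-e_te_s'$. Let $\mathcal L_{st}g(O)$ be the derivative of $g(Oe^{\theta A_{st}})$ at $\theta=0$. For disjoint pairs of indices the matrices $A_{st}$ have zero product and the operators $\mathcal L_{st}$ commute.

Let $\mathcal P_{\mathcal U}$ be the Pfaffian of $(\mathcal L_{st})_{s,t\in\mathcal U}$. Because of the zero products, $\mathcal P_{\mathcal U}g(O)$ equals $\mathrm{Pf}_{\mathcal U}$ applied to $G\mapsto g(OG)$ at $G=I$. Moreover $p_H(OG)=p_{HO}(G)$ and, since $G\mapsto OG$ is an isometry, $\psi_H(OG)=\psi_{HO}(G)$. Hence $q(HO)$ is given by (4) with $\mathcal P_{\mathcal U}$ in place of $\mathrm{Pf}_{\mathcal U}$, evaluated at $O$.

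*Step 1.* Let $\vartheta(O)=\exp\operatorname{tr}(XO)$. Then $\mathcal P_{\mathcal U}\vartheta/\vartheta$ is the Pfaffian of a principal submatrix of $(XO)'-XO$. This matrix has rank at most $2r$, so $\mathcal P_{\mathcal U}\vartheta=0$ when $|\mathcal U|=2k$. Integration by parts gives $\int\vartheta\,\mathcal P_{\mathcal U}g\,dO=0$ for every smooth $g$. It therefore suffices to show that
$$\sum_{|\mathcal U|=2k}\mathcal P_{\mathcal U}(\psi_H\,\mathcal P_{\mathcal U}p_H)(O)=(-1)^kk!\,(\tau-k)_k\;q(HO). \tag{11}$$

*Step 2.* Leibniz's rule gives
$$\mathcal P_{\mathcal U}(g\tilde g)=\sum\operatorname{sgn}(\mathcal V,\mathcal W)\,\mathcal P_{\mathcal V}g\;\mathcal P_{\mathcal W}\tilde g .$$
The sum runs over splits of $\mathcal U$ into sets $\mathcal V,\mathcal W$ of even size, and the sign is that of the shuffle. Since $(\tau-k)_k=(\tau-k)_j(\tau-k-j)_{k-j}$, equation (11) follows if, for $|\mathcal V|=2j$,
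$$\sum_{\substack{\mathcal W\cap\mathcal V=\emptyset\\|\mathcal W|=2k-2j}}\operatorname{sgn}(\mathcal V,\mathcal W)\,\mathcal P_{\mathcal W}\mathcal P_{\mathcal V\cup\mathcal W}\,p_H=(-1)^{k-j}\frac{k!}{j!}(\tau-k-j)_{k-j}\,\mathcal P_{\mathcal V}\,p_H . \tag{12}$$
Now $p_H(O)=\operatorname{tr}(\wedge^kH\wedge^kO)$. So it is enough to verify (12) for the corresponding operators on $\wedge^k\mathbb R^\tau$, on which $A_{st}$ acts as a derivation.

*Step 3.* Consider a basis vector $e_{\mathcal S}$ with $|\mathcal S|=k$. The operator $A_{st}$ annihilates it unless exactly one of $s,t$ is in $\mathcal S$. In that case it exchanges the two indices, up to sign.

For $|\mathcal W|=2d$, it follows that $\mathcal P_{\mathcal W}e_{\mathcal S}=0$ unless $|\mathcal S\cap\mathcal W|=d$. If this holds, then $d!$ matchings in the Pfaffian contribute. They contribute equally, because permuting the partners changes the sign of the matching and of the exterior product in the same way. So $\mathcal P_{\mathcal W}e_{\mathcal S}=\pm d!\,e_{\mathcal S\triangle\mathcal W}$. As $\mathcal P_{\mathcal W}'=(-1)^d\mathcal P_{\mathcal W}$, we also have $\mathcal P_{\mathcal W}^2e_{\mathcal S}=(-1)^dd!^2e_{\mathcal S}$.

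Both operators in (12) therefore vanish on $e_{\mathcal S}$ unless $|\mathcal S\cap\mathcal V|=j$. Suppose this holds, and put $d=k-j$. The sets $\mathcal W$ that contribute are those containing $\mathcal S\setminus\mathcal V$, and there are $\binom{\tau-k-j}{d}$ of them. For each, $j!\,d!$ of the $k!$ equal terms of $\mathcal P_{\mathcal V\cup\mathcal W}e_{\mathcal S}$ respect the split. Hence
$$\operatorname{sgn}(\mathcal V,\mathcal W)\,\mathcal P_{\mathcal V\cup\mathcal W}\,e_{\mathcal S}=\binom kj\mathcal P_{\mathcal V}\mathcal P_{\mathcal W}\,e_{\mathcal S}.$$
Apply $\mathcal P_{\mathcal W}$, which commutes with $\mathcal P_{\mathcal V}$, and sum over $\mathcal W$. The result is
$$(-1)^d\binom kj\,d!^2\binom{\tau-k-j}{d}\,\mathcal P_{\mathcal V}e_{\mathcal S},$$
and this coefficient equals the one in (12). ∎
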